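# Sign Conditions for Discrete Conjugacy and Fenchel Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We attach a signed graph to each integer-valued integrally convex function. It records which pairs of variables act as complements and which as substitutes. Part I shows that, if no pair carries both signs, the integer conjugate is again integrally convex and its graph has all signs reversed. Murota's conjugacy between M- and L-convexity corresponds to the two complete graphs of constant sign. Part II proves the Fenchel min-max formula, with integral primal and dual variables, for any number of such functions whose graphs contain no negative alternating cycle, provided that the primal or the dual problem is feasible. The cycle condition is exact: whenever a tuple of graphs violates it, some functions conforming to those graphs have a duality gap. Murota's duality theorems for two M-convex and for two L-convex functions, and the Murota–Tamura theorem for an integrally convex and a separable function, are special cases.

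**Keywords:** discrete convex analysis, Fenchel duality, conjugacy, integrally convex function, signed graph, 0/1 polytope

**AMS Classifications:** 90C27; 90C10, 90C25, 05C22.

# Part I: Conjugacy

## 1 Introduction

Discrete convex analysis rests on two theorems of Murota [14]. Let $V$ be a finite set. For $f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ and $g:\mathbf Z^V\to\mathbf Z\cup\{-\infty\}$ put
$$f^\bullet(p)=\sup_{x\in\mathbf Z^V}(\langle p,x\rangle-f(x)),\qquad g^\circ(p)=\inf_{x\in\mathbf Z^V}(\langle p,x\rangle-g(x))\qquad(p\in\mathbf Z^V),$$
and let dom denote the set on which a function is finite. The conjugacy theorem [14, Theorem 4.24] says that $f\mapsto f^\bullet$ interchanges M-convex and L-convex functions. The duality theorem [14, Theorem 5.2] says that
$$\inf_{x\in\mathbf Z^V}(f(x)-g(x))=\sup_{p\in\mathbf Z^V}(g^\circ(p)-f^\bullet(p))\tag{1.1}$$
if $f$ and $-g$ are M-convex and
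$$\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset\quad\text{or}\quad\operatorname{dom}f^\bullet\cap\operatorname{dom}g^\circ\ne\emptyset.\tag{1.2}$$
By conjugacy, the same holds if $f$ and $-g$ are L-convex. These results extend to M♮- and L♮-convex functions [15, Theorems 8.12, 8.21].

Murota–Tamura [18] later proved (1.1) when $f$ is integrally convex, $g$ is separable concave and one side is finite. This generalizes a formula of Frank–Murota [7] for box-TDI polyhedra. A different line of work restricts edge directions to a unimodular system (Danilov–Koshevoy [3], Baldwin–Klemperer [1], Lang–Yang [12]); see Remark 5.3.

Our aim is one condition that accounts for the M-, L- and separable cases and also admits pairs of mixed type. Some condition is needed.

**Example 1.1** [duality gap] On $\{0,1\}^2$ let $f(x)=|x(1)+x(2)-1|$ and $-g(x)=|x(1)-x(2)|$, both being $+\infty$ elsewhere. Then $f-g=1$ on $\{0,1\}^2$. Both convex extensions vanish at $(\frac12,\frac12)$, so the right side of (1.1) is at most $0$. □

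Here $f$ is M♮-convex and $-g$ is L♮-convex. The difference in type is not in itself the obstruction, as Example 5.3 will show. The obstruction is that $f$ asks the two variables to move in opposite directions, while $-g$ asks them to move together. We now make this precise.

For $x\in\mathbf R^V$ let $N(x)=\{y\in\mathbf Z^V\mid\lfloor x\rfloor\le y\le\lceil x\rceil\}$. A *representation* of $x$ is a convex combination $x=\sum\lambda_yy$ of points $y\in N(x)\cap\operatorname{dom}f$, and its *cost* is $\sum\lambda_yf(y)$. Let $\tilde f(x)$ be the least cost, or $+\infty$ if there is no representation. Following Favati–Tardella [6], $f$ is *integrally convex* if $\operatorname{dom}f\neq\emptyset$ and $\tilde f$ is convex.

Let $x,y\in\operatorname{dom}f$ with $\|x-y\|_\infty=1$. We call $y-x$ a *direction* of $f$ if $\frac12x+\frac12y$ is the only cheapest representation of the midpoint of $x$ and $y$.

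A *signed graph* on $V$ is a set of edges $(uv,\sigma)$, where $uv$ is an unordered pair of distinct elements and $\sigma=\pm1$. A pair may occur with both signs. If none does, the graph is *simple*. Reversing all signs of $\Gamma$ gives $-\Gamma$. We write $K^+$ and $K^-$ for the sets of all positive and all negative edges, and $K^\pm=K^+\cup K^-$. Define
$$\Gamma(f)=\{(uv,\,d(u)d(v))\mid d\text{ is a direction of }f,\ u\ne v,\ d(u)d(v)\ne0\},$$
$$\mathcal C(\Gamma)=\{f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}\mid f\text{ is integrally convex},\ \Gamma(f)\subseteq\Gamma\}.$$
Thus $\mathcal C(K^\pm)$ consists of all integer-valued integrally convex functions. We shall see that $\mathcal C(K^-)$ and $\mathcal C(K^+)$ are the M♮- and L♮-convex ones.

Let $\Gamma_1,\dots,\Gamma_k$ be signed graphs on $V$, with $k\ge2$. An *alternating cycle* consists of distinct $v_1,\dots,v_r\in V$ with $r\ge2$, and edges
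$$(v_tv_{t+1},\sigma_t)\in\Gamma_{i_t},\qquad i_t\ne i_{t+1}\qquad(t=1,\dots,r),$$
where subscripts are taken modulo $r$. Its sign is $\sigma_1\cdots\sigma_r$. The tuple $(\Gamma_1,\dots,\Gamma_k)$ is *compatible* if every alternating cycle is positive. Example 1.1 has a negative alternating cycle of length two.

There are two main results.

1. If $\Gamma$ is simple, then $f\mapsto f^\bullet$ is a bijection from $\mathcal C(\Gamma)$ onto $\mathcal C(-\Gamma)$ (Theorem 4.3).
2. Formula (1.1) holds for all $f\in\mathcal C(\Gamma_1)$ and $-g\in\mathcal C(\Gamma_2)$ satisfying (1.2) if and only if $(\Gamma_1,\Gamma_2)$ is compatible. The same criterion governs sums of $k$ functions (Theorems 5.2 and 5.4).

The three earlier duality theorems correspond to $(K^-,K^-)$, $(K^+,K^+)$ and $(K^\pm,\emptyset)$.

Section 2 computes the graphs of some functions. Section 3 collects known facts and proves two theorems on 0/1 polytopes, one for each main result. Section 4 treats conjugacy and Section 5 duality. The optimality criterion underlying Section 5 is proved in the Appendix.

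## 2 Examples of Signed Graphs of Functions

Write $\chi_X$ for the characteristic vector of $X\subseteq V$, and $\chi_u$ for $\chi_{\{u\}}$. All functions in this section are integer-valued.

**Example 2.1 (M♮- and L♮-convex functions)** These functions are integrally convex [15]. Let $y-x$ be a direction.

If $f$ is M♮-convex, the exchange axiom supplies $d$ of the form $\pm\chi_u$ or $\chi_u-\chi_v$, conforming in sign to $y-x$, such that $f(x+d)+f(y-d)\le f(x)+f(y)$. Uniqueness of the cheapest representation forces $d=y-x$. Hence $f\in\mathcal C(K^-)$.

If $f$ is L♮-convex, then $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ forces $x$ and $y$ to be comparable. Hence $f\in\mathcal C(K^+)$. □

**Example 2.2 (Direct sums)** Let $f(x',x'')=f'(x')+f''(x'')$, with disjoint sets of variables. If $x$ and $y$ differ in both blocks, swapping one block gives a second representation of their midpoint at the same cost. Hence $\Gamma(f)=\Gamma(f')\cup\Gamma(f'')$. Also $f$ is integrally convex if $f'$ and $f''$ are. In particular, separable convex functions belong to $\mathcal C(\emptyset)$.

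For a function $\varphi$ with domain $\{0,1\}^2$, the graph has the positive edge exactly when $\varphi(0,0)+\varphi(1,1)<\varphi(1,0)+\varphi(0,1)$. It has the negative edge exactly when the opposite strict inequality holds. □

**Example 2.3 (Every signed graph occurs)** Let $\Gamma=\{(u_jv_j,\sigma_j)\mid j=1,\dots,m\}$. Put $\theta_j(t)=1$ for $t\ge j$ and $\theta_j(t)=0$ otherwise, and let
$$f(x)=m\sum_{v\in V}x(v)^2-\sum_{j=1}^m\sigma_j\,\theta_j(x(u_j))\,\theta_j(x(v_j)).$$
The first term satisfies the inequality of Theorem 3.1(1) below with slack at least $m$. Any two values of the second term differ by at most $m$. So $f$ is integrally convex.

On a unit cube the first term is affine. The $j$th product is affine unless both of its variables range over $\{j-1,j\}$. The nonaffine products therefore involve disjoint pairs, and Example 2.2 gives $\Gamma(f)=\Gamma$. □

**Example 2.4 (Series-parallel networks)** Let $V$ be the arc set of a digraph with no $K_4$ minor. Let $f$ be a separable convex function restricted to the integer circulations, with nonempty domain. It is integrally convex by total unimodularity. Conformal decomposition shows that every direction is a signed circuit. By Duffin [4], two arcs have the same relative orientation on all circuits containing both. Hence $\Gamma(f)$ is simple.

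For instance, the indicator function of $x(1)+x(2)=x(3)=x(4)$ has the negative triangle $123$ and the positive triangle $134$. Reversing variables preserves the sign of each cycle, so no such reversal makes this function M♮- or L♮-convex. □

## 3 Preliminaries on Integral Convexity and 0/1 Polytopes

For $x\in\operatorname{dom}f$ let
$$\partial_{\mathbf R}f(x)=\{p\in\mathbf R^V\mid f(y)-f(x)\ge\langle p,y-x\rangle\ \ (y\in\mathbf Z^V)\},\qquad\partial_{\mathbf Z}f(x)=\partial_{\mathbf R}f(x)\cap\mathbf Z^V.$$
We use the following published results.

**Theorem 3.1** *Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ have nonempty domain.*

*(1)* ([13, Theorem A.1]) *$f$ is integrally convex if and only if $\tilde f(\frac{x+y}2)\le\frac12(f(x)+f(y))$ whenever $x,y\in\operatorname{dom}f$ and $\|x-y\|_\infty\ge2$.*

*(2)* ([6], [15, Theorem 3.21]) *If $f$ is integrally convex and $x\in\operatorname{dom}f$, then $\partial_{\mathbf R}f(x)$ is determined by the inequalities $\langle p,d\rangle\le f(x+d)-f(x)$ with $d\in\{0,\pm1\}^V$.*

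*(3)* ([17]) *If $f$ is integrally convex and integer-valued, then $\partial_{\mathbf Z}f(x)\ne\emptyset$ for all $x\in\operatorname{dom}f$, and $f^{\bullet\bullet}=f$. Moreover, the convex hull of $\operatorname{dom}f$ is a rational polyhedron.* □

A *unit cube* is a set $\{y\in\mathbf Z^V\mid a\le y\le b\}$ with $a\in\mathbf Z^V$ and $b-a\in\{0,1\}^V$. A *unit polytope* $P$ is the convex hull of a nonempty subset of a unit cube. Its integer points are exactly its vertices.

An *edge direction* of $P$ is the difference of the two ends of an edge. The graph $\Gamma(P)$ is formed from the edge directions just as $\Gamma(f)$ is formed from directions. We write $\operatorname{lin}P$ for the linear space parallel to the affine hull of $P$.

A *cell* of $f$ is the convex hull of the minimizers of $f-\langle p,\cdot\rangle$ over a unit cube meeting $\operatorname{dom}f$, for some $p\in\mathbf R^V$.

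**Lemma 3.2** *(1) Faces of cells are cells, and $\tilde f$ is affine on each cell.*

*(2) Each $x$ with $\tilde f(x)<+\infty$ lies in a cell whose vertices belong to $N(x)$.*

*(3) The directions of $f$ are the edge directions of its cells. In particular, $\Gamma(P)\subseteq\Gamma(f)$ for every cell $P$.*

(Proof) A face is obtained by perturbing $p$. For a point $x$ of a cell, a representation is cheapest exactly when it uses only vertices of that cell. This proves (1), and together with (1) it shows that edge directions are directions. Statement (2) is linear programming duality for the minimum defining $\tilde f(x)$.

Conversely, let $y-x$ be a direction. By (1) and (2), the midpoint lies in the relative interior of a cell. It then has a cheapest representation using all vertices of that cell, so the cell is $[x,y]$. □

A nonzero vector of a subspace $L$ is *elementary* if its support is minimal among the supports of nonzero vectors of $L$. Every $c\in L$ is a sum of elementary vectors with supports contained in $\operatorname{supp}c$ [20, Section 22].

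The next theorem is the source of conjugacy.

**Theorem 3.3** *Let $P$ be a unit polytope with $\Gamma(P)$ simple. Then every elementary vector of $\operatorname{lin}P$ is parallel to an edge of $P$.*

(Proof) Edges of a face of $P$ are edges of $P$. Each edge of a coordinate projection of $P$ is the image of an edge of $P$. Indeed, its preimage is a face whose vertices are mapped to the two ends, and the graph of that face is connected. So the hypothesis passes to faces and to coordinate projections.

We use induction on $n=\dim P$, the case $n\le1$ being trivial. Let $c$ be elementary and $v\in\operatorname{supp}c$. The coordinates outside $\operatorname{supp}c$ have common kernel $\mathbf Rc$ on $\operatorname{lin}P$. Choose $n-1$ of them with this kernel, and project onto them together with $v$. This projection is injective on $P$. We may therefore assume that $P$ is full-dimensional in $[0,1]^V$, that $|V|=n\ge2$, and that $c=\chi_v$.

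Suppose that no edge is parallel to $\chi_v$. By induction,
$$\chi_v\notin\operatorname{lin}G\quad\text{for every proper face }G.\tag{3.1}$$

*Facet normals.* Let $a$ be the outer normal of a facet. By (3.1), $a(v)\ne0$. For distinct $s,t\in\operatorname{supp}a$, the vector $a(t)\chi_s-a(s)\chi_t$ is elementary in $a^\perp$, so by induction it is parallel to an edge. We may thus scale $a$ to lie in $\{0,\pm1\}^V$, and then $(st,-a(s)a(t))\in\Gamma(P)$. Simplicity of $\Gamma(P)$ has two consequences.

(a) For an edge direction $d$, any two nonzero terms of $\sum_sa(s)d(s)$ have opposite signs. So there are at most two such terms, and if there are two, the sum is zero.

(b) If $a,a'$ are facet normals with $a(v)=a'(v)$, then $a(s)a'(s)\ge0$ for all $s$.

*The faces $P_j=\{x\in P\mid x(v)=j\}$, $j=0,1$, are facets.* Consider a facet containing $P_1$, with normal $a$, and a vertex $x$ of $P_1$. Some edge from $x$ leaves the facet, so its direction $d$ has $\langle a,d\rangle<0$. This edge also leaves $P_1$, so $d(v)=-1$. By (a), $a(v)d(v)$ is the only nonzero term of $\langle a,d\rangle$. Hence $a(v)=1$.

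Now $\chi_v$ is a nonnegative combination of the normals of the facets containing $P_1$. By (b) there is no cancellation in this combination, so one of these normals equals $\chi_v$. Thus $P_1$ is a facet. The argument for $P_0$ is symmetric.

*The contradiction.* Fix $u\ne v$. By induction, each $P_j$ has an edge $E_j$ parallel to $\chi_u$. Also by induction, the projection of $P$ that deletes $u$ has an edge parallel to $\chi_v$. This edge lifts to an edge $E$ of $P$, which must be parallel to $\chi_v+\chi_u$ or $\chi_v-\chi_u$. Every coordinate other than $u,v$ is constant on each of $E_0,E_1,E$.

If $E_0$ and $E_1$ agree in all these coordinates, then $P$ has two vertices differing only at $v$. Such vertices are adjacent, contrary to our supposition. Otherwise $E_0$ and $E_1$ differ in some coordinate $s\ne u,v$, and $E$ agrees with one of them, say $E_j$, at $s$. Fixing $x(s)$ at this value gives a proper face $G$ containing $E$ and $E_j$. Then $\chi_v\in\operatorname{lin}G$, contrary to (3.1). □

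The second theorem is the source of duality. Let $P\subseteq\mathbf R^W$ be a unit polytope and $\Pi$ a family of disjoint subsets of $W$. A *$\Pi$-cycle* consists of

- distinct members $A_1,\dots,A_r$ of $\Pi$, with $r\ge1$;
- two distinct elements $a_t,b_t$ in each $A_t$;
- edges $(b_ta_{t+1},\sigma_t)\in\Gamma(P)$ for $t=1,\dots,r$, where $a_{r+1}=a_1$.

Its sign is $\sigma_1\cdots\sigma_r$.

**Theorem 3.4** *If every $\Pi$-cycle is positive, then for each $z\in\mathbf Z^W$ all vertices of*
$$Q=\{x\in P\mid x-z\text{ is constant on each member of }\Pi\}$$
*are integral.*

(Proof) Translate $P$ so that $z=0$, and use induction on $\sum_{A\in\Pi}|A|$. If no member has two elements, then $Q=P$. Otherwise take distinct $a,b$ in a member $A$, and obtain $\Pi'$ by replacing $A$ with $A\setminus\{b\}$. The hypothesis holds for $\Pi'$, so the corresponding polytope $Q'$ has integral vertices. We have $Q=Q'\cap\{x\mid x(a)=x(b)\}$.

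Suppose that $Q$ has a nonintegral vertex $x^*$. Then $x^*$ is an interior point of an edge $[y,y']$ of $Q'$, and $x(a)-x(b)$ takes nonzero integer values of opposite signs at $y$ and $y'$. Since $w=y'-y$ lies in $\{0,\pm1\}^W$, we may assume
$$w(a)=1,\qquad w(b)=-1.$$

Let $G$ be the smallest face of $P$ containing $x^*$. Both $y$ and $y'$ are vertices of $G$. If $w'\in\operatorname{lin}G$ is constant on each member of $\Pi'$, then $x^*\pm\varepsilon w'\in Q'$ for small $\varepsilon>0$. As $[y,y']$ is an edge of $Q'$, we conclude:
$$\text{every }w'\in\operatorname{lin}G\text{ that is constant on each member of }\Pi'\text{ is a multiple of }w.\tag{3.2}$$

Next we write
$$w=d_1+\dots+d_m,$$
where the $d_j$ are edge directions of $G$ with pairwise disjoint supports. This is the familiar walk in a 0/1 polytope (cf. Naddef [19]). Pass to the face of $G$ that fixes all coordinates in which $y$ and $y'$ agree, move from $y$ to a neighbour in that face, and repeat from the new vertex. Each coordinate changes at most once.

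Form a bipartite multigraph $H$. On one side are the nodes $d_1,\dots,d_m$. On the other are the members of $\Pi'$ and the set $\{b\}$. Each element of $\operatorname{supp}w$ lying in one of these sets gives an edge, which joins that set to the $d_j$ whose support contains the element.

Let $w'$ be the sum of the $d_j$ in the component of $H$ containing $\{b\}$. On each member of $\Pi'$ the vector $w$ is constant, and $w'$ either equals $w$ throughout that member or vanishes on it. Also $w'(b)=w(b)$. By (3.2), $w'=w$. In particular $w'(a)\ne0$, so $H$ contains a path from $\{b\}$ to $A\setminus\{b\}$.

Let $b=b_1,a_2,b_2,\dots,a_r,b_r,a_1$ be the elements labelling the successive edges of this path. Then $a_1,b_1\in A_1:=A$. For $t\ge2$, the elements $a_t,b_t$ lie in a member $A_t$ of $\Pi$, and $A_1,\dots,A_r$ are distinct. The elements $b_t$ and $a_{t+1}$ lie in the support of one $d_j$, so $(b_ta_{t+1},\,w(b_t)w(a_{t+1}))\in\Gamma(P)$. We have obtained a $\Pi$-cycle of sign
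$$\prod_{t=1}^rw(a_t)w(b_t)=w(a_1)w(b_1)=-1,$$
because $w(a_t)=w(b_t)$ for $t\ge2$. This is a contradiction. □

## 4 Functions with a Simple Signed Graph

### 4.1 Subgradients

In this subsection $\Gamma$ is simple, $f\in\mathcal C(\Gamma)$ and $x\in\operatorname{dom}f$. For $p\in\partial_{\mathbf R}f(x)$, call $d\in\{0,\pm1\}^V$ *tight* if $\langle p,d\rangle=f(x+d)-f(x)$. Let $L(x,p)$ be the span of the tight vectors.

**Lemma 4.1** *Every elementary vector of $L(x,p)$ is parallel to a direction $d$ of $f$ with $\langle p,d\rangle\in\mathbf Z$.*

(Proof) The minimizers of $\tilde f-\langle p,\cdot\rangle$ in $x+[-1,1]^V$ form a convex set with affine hull $x+L(x,p)$. This set is the union of the finitely many cells defined by $p$ and the unit cubes containing $x$. One of these cells, say $P$, therefore has $\operatorname{lin}P=L(x,p)$.

By Theorem 3.3, each elementary vector is parallel to an edge $[y,y']$ of $P$. For this edge, $\langle p,y'-y\rangle=f(y')-f(y)\in\mathbf Z$. □

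**Lemma 4.2** *For $a,b\in\mathbf Z^V$, all vertices of $\{p\in\partial_{\mathbf R}f(x)\mid a\le p\le b\}$ are integral.*

(Proof) Let $q$ be a vertex, and let $J$ be the set of coordinates in which $q$ meets one of the bounds. By Theorem 3.1(2), $L(x,q)$ and the vectors $\chi_u$ $(u\in J)$ together span $\mathbf R^V$.

For $v\notin J$, the space $L(x,q)$ thus has a vector, and hence an elementary vector, whose support contains $v$ and lies in $J\cup\{v\}$. Lemma 4.1 gives $d\in\{0,\pm1\}^V$ with this support and with $\langle q,d\rangle\in\mathbf Z$. Since $q$ is integral on $J$, it follows that $q(v)\in\mathbf Z$. □

### 4.2 Conjugacy

**Theorem 4.3 (Conjugacy Theorem)** *Let $\Gamma$ be a simple signed graph. Then $f\mapsto f^\bullet$ is a bijection from $\mathcal C(\Gamma)$ onto $\mathcal C(-\Gamma)$. For $f\in\mathcal C(\Gamma)$ we have $f^{\bullet\bullet}=f$ and $\Gamma(f^\bullet)=-\Gamma(f)$.*

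(Proof) Put $g=f^\bullet$. By Theorem 3.1(3), $\operatorname{dom}g\ne\emptyset$ and $g^\bullet=f$. It suffices to show that $g$ is integrally convex and $\Gamma(g)\subseteq-\Gamma(f)$, since the same statement can then be applied to $g$.

Let $q,q'\in\operatorname{dom}g$ and $p=(q+q')/2$. On $\operatorname{dom}f$, the function $\langle p,\cdot\rangle-f$ takes values in $\frac12\mathbf Z$ and is at most $\frac12(g(q)+g(q'))$. So it has a maximizer $x$, and $p\in\partial_{\mathbf R}f(x)$. By Lemma 4.2,
$$D=\{r\in\partial_{\mathbf R}f(x)\mid\lfloor p\rfloor\le r\le\lceil p\rceil\}$$
is a unit polytope containing $p$.

For integral $r$ we have $g(r)\ge\langle r,x\rangle-f(x)$, with equality if $r\in D$. Hence every representation of $p$ by vertices of $D$ is cheapest for $g$, and
$$\tilde g(p)=\langle p,x\rangle-f(x)\le\tfrac12(g(q)+g(q')).$$
By Theorem 3.1(1), $g$ is integrally convex.

Now suppose that $q,q'$ witness a direction $c=q'-q$ of $g$. By uniqueness of the cheapest representation, the smallest face of $D$ containing $p$ is $[q,q']$. The constraints of $D$ active at $p$ come from the tight vectors and from the coordinates outside $\operatorname{supp}c$. With $L=L(x,p)$, this gives
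$$\{c'\in L^\perp\mid\operatorname{supp}c'\subseteq\operatorname{supp}c\}=\mathbf Rc.$$
Consequently the projection of $L$ onto the coordinates in $\operatorname{supp}c$ is the hyperplane orthogonal to $c$.

Take distinct $u,v\in\operatorname{supp}c$. Some vector of $L$ has support meeting $\operatorname{supp}c$ in exactly $\{u,v\}$. So there is an elementary vector $d$ of $L$ with $u\in\operatorname{supp}d\cap\operatorname{supp}c\subseteq\{u,v\}$. By Lemma 4.1 we may take $d$ to be a direction of $f$. From $\langle c,d\rangle=0$ we get $c(u)c(v)=-d(u)d(v)$. Thus $(uv,c(u)c(v))\in-\Gamma(f)$. □

**Corollary 4.4** *$\mathcal C(K^+)$ and $\mathcal C(K^-)$ are the classes of integer-valued L♮-convex and M♮-convex functions, respectively.*

(Proof) Example 2.1 gives one inclusion in each case.

Let $f\in\mathcal C(K^+)$, let $x,y\in\operatorname{dom}f$, and put $m=(x+y)/2$. Take a cell containing $m$ with vertices in $N(m)$. Apply Theorem 3.4 with $z=\lfloor m\rfloor$ and with $\Pi$ consisting of the single set $\{v\mid m(v)\notin\mathbf Z\}$. It shows that $\lfloor m\rfloor$ and $\lceil m\rceil$ lie in the cell. Hence
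$$f(\lfloor m\rfloor)+f(\lceil m\rceil)=2\tilde f(m)\le f(x)+f(y).$$
This inequality characterizes L♮-convexity [8].

If $f\in\mathcal C(K^-)$, then $f^\bullet$ is L♮-convex by Theorem 4.3 and what was just shown. So $f=f^{\bullet\bullet}$ is M♮-convex by [15, Theorem 8.12]. □

**Remark 4.1** Murota's conjugacy theorem is thus the case $\Gamma=K^-$ of Theorem 4.3. By Example 2.3, different graphs give different classes. Simplicity cannot just be omitted, since the conjugate of an integrally convex function need not be integrally convex [17, Remark 2.3]. Iwamasa [10] extends conjugacy in another direction, replacing $\mathbf Z^V$ by discrete domains derived from root systems. □

**Remark 4.2** Substitutes and complements in networks were studied by Gale–Politof [9]. Murota–Shioura [16] related them to M♮- and L♮-convexity on sets of pairwise series or pairwise parallel arcs. For series-parallel networks, Example 2.4 and Theorem 4.3 treat all arcs at once. □

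# Part II: Duality

## 5 Fenchel-type Duality and Separation Theorems

### 5.1 Duality theorems

We begin with an optimality criterion. For two M-convex functions it is [14, Theorem 5.1]. The graphs are no longer assumed to be simple.

**Theorem 5.1** *Let $(\Gamma_1,\dots,\Gamma_k)$ be compatible, let $f_i\in\mathcal C(\Gamma_i)$, and let $x^*\in\bigcap_i\operatorname{dom}f_i$. Then $x^*$ minimizes $\sum_if_i$ if and only if there exist $p_i\in\partial_{\mathbf Z}f_i(x^*)$ with $\sum_ip_i=0$.*

(Proof) See the Appendix. □

**Theorem 5.2 (Fenchel-type Duality)** *Let $(\Gamma_1,\dots,\Gamma_k)$ be compatible and let $f_i\in\mathcal C(\Gamma_i)$. Assume that $\bigcap_i\operatorname{dom}f_i\ne\emptyset$, or that there exist $p_i\in\operatorname{dom}f_i^\bullet$ with $\sum_ip_i=0$. Then*
$$\inf_{x\in\mathbf Z^V}\sum_{i=1}^kf_i(x)=\sup\Big\{-\sum_{i=1}^kf_i^\bullet(p_i)\ \Big|\ p_i\in\mathbf Z^V,\ \sum_{i=1}^kp_i=0\Big\}.\tag{5.1}$$
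*If this value is finite, both extrema are attained. In particular, (1.2) implies (1.1) whenever $(\Gamma_1,\Gamma_2)$ is compatible, $f\in\mathcal C(\Gamma_1)$ and $-g\in\mathcal C(\Gamma_2)$.*

(Proof) The inequality "$\ge$" follows from $f_i(x)+f_i^\bullet(p_i)\ge\langle p_i,x\rangle$. This settles the case in which the infimum is $-\infty$.

If the infimum is finite, it is attained at some $x^*$, because the values are integers. The vectors of Theorem 5.1 satisfy $f_i(x^*)+f_i^\bullet(p_i)=\langle p_i,x^*\rangle$. Summing over $i$ gives equality in (5.1).

It remains to treat the case in which the domains have no common point and there exist $p_i\in\operatorname{dom}f_i^\bullet$ with sum zero. The convex hull of $\operatorname{dom}f_i$ is the set where $\tilde f_i$ is finite. By Lemma A.1 with $u=0$, these convex hulls have no common point either. They are rational polyhedra by Theorem 3.1(3). Farkas' lemma therefore gives $c_i\in\mathbf Z^V$ and $\beta_i\in\mathbf Z$ such that
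$$\langle c_i,x\rangle\le\beta_i\quad(x\in\operatorname{dom}f_i),\qquad\sum_ic_i=0,\qquad\sum_i\beta_i\le-1.$$
For integers $\alpha\ge0$ we have $f_i^\bullet(p_i+\alpha c_i)\le f_i^\bullet(p_i)+\alpha\beta_i$. Hence the supremum is $+\infty$.

For the last statement take $f_1=f$ and $f_2=-g$, and use $(-g)^\bullet(-p)=-g^\circ(p)$. □

**Theorem 5.3 (Separation Theorem)** *Let $(\Gamma_1,\Gamma_2)$ be compatible, let $f\in\mathcal C(\Gamma_1)$ and $-g\in\mathcal C(\Gamma_2)$, and assume (1.2). If $f\ge g$ on $\mathbf Z^V$, there exist $\alpha\in\mathbf Z$ and $p\in\mathbf Z^V$ such that*
$$f(x)\ge\alpha+\langle p,x\rangle\ge g(x)\qquad(x\in\mathbf Z^V).$$

(Proof) By Theorem 5.2 there is an integral $p$ with $f^\bullet(p)\le g^\circ(p)$. Both values are then finite. Take $\alpha=-f^\bullet(p)$. □

Compatibility is also necessary.

**Theorem 5.4** *If $(\Gamma_1,\dots,\Gamma_k)$ is not compatible, there exist $f_i\in\mathcal C(\Gamma_i)$, all with domain $\{0,1\}^V$, for which the left side of (5.1) is at least $1$ and the right side is at most $0$.*

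(Proof) Take a negative alternating cycle, with the notation of Section 1. On $\{0,1\}^V$ put
$$\varphi_t(x)=\begin{cases}|x(v_t)-x(v_{t+1})|&(\sigma_t=1),\\ |x(v_t)+x(v_{t+1})-1|&(\sigma_t=-1),\end{cases}\qquad f_i=\sum_{t:\,i_t=i}\varphi_t.$$
Since the cycle is alternating, the terms of each $f_i$ involve disjoint pairs of variables. Every function with domain $\{0,1\}^V$ is integrally convex, so Example 2.2 gives $f_i\in\mathcal C(\Gamma_i)$.

The cycle has an odd number of negative edges, so the $\varphi_t$ cannot all vanish at one point. Thus the left side is at least $1$.

On the other hand, each $f_i$ vanishes at some pair of complementary points $z$ and $\chi_V-z$. Averaging over these two points gives $f_i^\bullet(p_i)\ge\frac12\langle p_i,\chi_V\rangle$. Hence the right side is at most $0$. □

**Remark 5.1** Theorem 5.1 needs compatibility only for the restrictions of the $f_i$ to $x^*+\{0,\pm1\}^V$. These restrictions are integrally convex, and by Theorem 3.1(2) their subgradients at $x^*$ are subgradients of the $f_i$. □

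### 5.2 Consequences and examples

**Theorem 5.5** *Let $(\Gamma_1,\dots,\Gamma_k)$ be compatible, let $f_i\in\mathcal C(\Gamma_i)$, and suppose that $f=\sum_if_i$ has nonempty domain. Then*

*(1) $f$ is integrally convex;*

*(2) $\partial_{\mathbf Z}f(x)=\sum_i\partial_{\mathbf Z}f_i(x)$ for $x\in\operatorname{dom}f$;*

*(3) $f^\bullet(p)=\inf\{\sum_if_i^\bullet(p_i)\mid p_i\in\mathbf Z^V,\ \sum_ip_i=p\}$ for $p\in\mathbf Z^V$.*

(Proof) Clearly $\tilde f\ge\sum_i\tilde f_i$, and Lemma A.1 with $u=0$ gives the reverse inequality. This proves (1). For (2) and (3), apply Theorems 5.1 and 5.2 with $f_1$ replaced by $f_1-\langle p,\cdot\rangle$, which has the same graph. □

For $k=2$ every alternating cycle has even length. So $(K^-,K^-)$ and $(K^+,K^+)$ are compatible. So is $(K^\pm,\emptyset)$, which has no alternating cycle at all. Theorem 5.2 therefore contains the three duality theorems recalled in Section 1.

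These are the only maximal cases that treat all variables alike. Indeed, the graphs invariant under all permutations of $V$ are $\emptyset,K^+,K^-,K^\pm$, and for $|V|\ge2$ the pair $(K^+,K^-)$ has a negative alternating cycle of length two.

We can also say exactly when a class $\mathcal C(\Gamma)$ has a duality theorem within itself.

**Corollary 5.6** *Formula (1.1) holds for all $f,-g\in\mathcal C(\Gamma)$ satisfying (1.2) if and only if $\Gamma$ is simple and all its even cycles are positive. In that case the conjugate class $\mathcal C(-\Gamma)$ has the same property.*

(Proof) The stated condition is the compatibility of $(\Gamma,\Gamma)$, and it is unchanged when all signs are reversed. Apply Theorems 5.2, 5.4 and 4.3. □

The following compatible pairs go beyond the symmetric ones. We write $K^+(U)$ and $K^-(U)$ for the positive and negative complete graphs on $U\subseteq V$.

**Example 5.1 (Interpolation)** Let $\Gamma_1=K^\pm\setminus K^+(U)$ and $\Gamma_2=K^-(U)$. Every vertex of an alternating cycle meets an edge of $\Gamma_2$. So the cycle lies in $U$ and consists of an even number of negative edges.

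Thus, under (1.2), $f$ may be any integer-valued integrally convex function with no positive edge inside $U$, and $g$ may be the sum of an M♮-concave function on $U$ and a separable concave function of the other variables. The case $U=V$ is Murota's theorem, and $U=\emptyset$ is that of Murota–Tamura. □

**Example 5.2 (Both types on one cycle)** Partition $V$ into $A,B,\{s\},\{t\}$, and let
$$\Gamma_1=K^-(A\cup\{s\})\cup K^+(B\cup\{t\}),\qquad\Gamma_2=K^-(A\cup\{t\})\cup K^+(B\cup\{s\}).$$
An alternating cycle that avoids $s$ and $t$ lies in $A$ or in $B$, and is positive. Any other alternating cycle passes through both $s$ and $t$. Its negative edges form a path from $s$ to $t$ that begins in $\Gamma_1$ and ends in $\Gamma_2$, so their number is even.

Hence (1.2) implies (1.1) for
$$f=f'(x_A,x(s))+f''(x_B,x(t)),\qquad-g=g'(x_A,x(t))+g''(x_B,x(s)),$$
where $f',g'$ are integer-valued M♮-convex and $f'',g''$ are integer-valued L♮-convex. □

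**Example 5.3 (Pentagon and pentagram)** Let $V=\mathbf Z/5\mathbf Z$. Let $\Gamma_1$ consist of the five negative edges joining $v$ to $v+1$, and $\Gamma_2$ of the five positive edges joining $v$ to $v+2$. No pair occurs in both graphs, so every alternating cycle has length four and contains two negative edges. The pair is compatible.

By Corollary 4.4, this is a duality theorem between certain M♮-convex and certain L♮-concave functions. Both graphs are realized, by Example 2.3. They are odd cycles of opposite sign, so reversing variables cannot make the two functions of the same type. □

**Remark 5.2** Cycles of the wrong sign are known obstructions to integrality in other settings, such as balanced matrices (Berge [2]) and graphical models (see [21]). Reversing a block of variables in the M♮-convex case corresponds to the "gross substitutes and complements" of Sun–Yang [22]. Jagadeesan–Teytelboym [11] discuss the requirement that each pair of goods be consistently substitutes or consistently complements, and they explain that it does not guarantee a market equilibrium. Theorem 4.3 shows that the corresponding requirement on one integrally convex function does suffice for conjugacy. □

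**Remark 5.3** Describing discrete convexity by edge directions is the approach of [3] and [1]. There the functions share a *unimodular* system of directions, and Lang–Yang [12, Theorem 5] prove an integral separation theorem in that setting.

Our theorems are not covered by that hypothesis, even after conjugation. In Example 5.2 take $|A|=|B|=2$, and let both $f''$ and $(f')^\bullet$ be the L♮-convex function
$$\sum_{i<j}(x_i-x_j)^2+\sum_ix_i^2$$
of three variables. The maximal affinity domains of its convex extension are the simplices of the standard triangulation of $\mathbf Z^3$. Their edge directions include $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$, whose determinant is $\pm2$. So neither $f$ nor $f^\bullet$ has unimodular edge directions. Conversely, we do not claim that Theorem 5.2 contains the unimodular results. □

## 6 Concluding Remarks

**Remark 6.1** The necessity in Theorem 5.4 concerns the classes $\mathcal C(\Gamma_i)$. Particular functions may satisfy (5.1) although their graphs are incompatible. For conjugacy we have proved only that simplicity is sufficient. We have not determined which nonsimple graphs satisfy Theorem 4.3. □

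**Remark 6.2** Compatibility of a given pair of graphs can be tested in polynomial time. Draw $\Gamma_1$ and $\Gamma_2$ on disjoint copies of $V$, and join the two copies of each vertex by a positive edge. The pair is incompatible exactly when this graph has a perfect matching with an odd number of negative edges. That is the correct parity matching problem, which is polynomially solvable [5]. We have not studied algorithms for the minimization in (5.1). □

## Appendix: Proof of Theorem 5.1

As in the Lagrange duality of [14, Section 6], we obtain the multipliers as a subgradient of an optimal value function. The point is that this function is integrally convex.

Let $(\Gamma_1,\dots,\Gamma_k)$ be compatible and $f_i\in\mathcal C(\Gamma_i)$. For $x\in\mathbf R^V$ and $u=(u_2,\dots,u_k)\in(\mathbf R^V)^{k-1}$, put $u_1=0$ and
$$\Phi(x,u)=\sum_{i=1}^k\tilde f_i(x+u_i).$$
This is a convex function.

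### A.1 Integral decomposition

**Lemma A.1** *If $\Phi(x,u)<+\infty$, there is a convex combination $(x,u)=\sum_j\lambda_j(x^j,u^j)$ with $x^j\in N(x)$, $u^j\in N(u)$ and*
$$\Phi(x,u)=\sum_j\lambda_j\Phi(x^j,u^j).$$

(Proof) By Lemma 3.2, choose a cell $P_i$ of $f_i$ that contains $x+u_i$ and has its vertices in $N(x+u_i)$. The product $P=P_1\times\dots\times P_k$ is a unit polytope with coordinate set $W=V\times\{1,\dots,k\}$. Put
$$R=\{(y_1,\dots,y_k)\in P\mid\lfloor u_i\rfloor\le y_i-y_1\le\lceil u_i\rceil\ \ (i=2,\dots,k)\}.$$
We claim that every vertex $y^*$ of $R$ is integral.

For $v\in V$ let
$$A_v=\{(v,i)\mid y_i^*(v)-y_1^*(v)\in\mathbf Z\},$$
which contains $(v,1)$, and let $\Pi=\{A_v\mid v\in V\}$. Define $z\in\mathbf Z^W$ by $z(v,i)=y_i^*(v)-y_1^*(v)$ for $(v,i)\in A_v$, and $z(v,i)=0$ otherwise.

The polytope $Q$ of Theorem 3.4 contains $y^*$. All points of $Q$ near $y^*$ lie in $R$, because the nonintegral differences lie strictly between their bounds. So $y^*$ is a vertex of $Q$.

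Consider a $\Pi$-cycle, with $a_t=(v_t,j_t)$ and $b_t=(v_t,i_t)$. The $v_t$ are distinct and $j_t\ne i_t$. Each edge of $P$ moves only one factor, so $j_{t+1}=i_t$. This forces $r\ge2$ and $i_t\ne i_{t+1}$, and it gives
$$(v_tv_{t+1},\sigma_t)\in\Gamma(P_{i_t})\subseteq\Gamma_{i_t}.$$
The $\Pi$-cycle is thus an alternating cycle, and is positive. Theorem 3.4 proves the claim.

Now write the point $(x+u_1,\dots,x+u_k)\in R$ as a convex combination of vertices $y^j$ of $R$. Put $x^j=y_1^j$ and $u_i^j=y_i^j-y_1^j$. Then $x^j\in N(x)$ and $u^j\in N(u)$. The identity for $\Phi$ holds because each $\tilde f_i$ is affine on $P_i$. □

### A.2 The optimal value function

Sufficiency in Theorem 5.1 follows by adding the subgradient inequalities. For necessity, let $x^*$ minimize $\sum_if_i$, with value $\mu$. Define
$$h(u)=\inf_{x\in\mathbf Z^V}\Phi(x,u)\quad(u\text{ integral}),\qquad H(u)=\inf_{x\in\mathbf R^V}\Phi(x,u)\quad(u\text{ real}).$$

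*Neither function takes the value $-\infty$.* By Lemma A.1 with $u=0$, the point $x^*$ minimizes $\sum_i\tilde f_i$ over $\mathbf R^V$. The restriction of each $\tilde f_i$ to $x^*+[-1,1]^V$ is a polyhedral convex function. The sum rule for such functions [20, Theorem 23.8] gives real subgradients $q_i$ of these restrictions at $x^*$, with $\sum_iq_i=0$. By convexity they are subgradients of the $\tilde f_i$ themselves. Hence
$$\Phi(x,u)\ge\mu+\sum_i\langle q_i,u_i\rangle\qquad\text{for all }x,u.$$

*The function $h$ is integrally convex.* The function $H$ is convex, and $H\le h$ at integer points. So $H\le\tilde h$. Conversely, if $\Phi(x,u)$ is finite, Lemma A.1 gives
$$\Phi(x,u)\ge\sum_j\lambda_jh(u^j)\ge\tilde h(u).$$
Thus $\tilde h=H$, which is convex.

*The multipliers.* The function $h$ is integer-valued and $h(0)=\mu$. By Theorem 3.1(3) there exists $(p_2,\dots,p_k)\in\partial_{\mathbf Z}h(0)$. Put $p_1=-\sum_{i\ge2}p_i$. For all $y_1,\dots,y_k\in\mathbf Z^V$,
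$$\sum_if_i(y_i)\ \ge\ h(y_2-y_1,\dots,y_k-y_1)\ \ge\ \mu+\sum_{i\ge2}\langle p_i,y_i-y_1\rangle\ =\ \sum_i\big(f_i(x^*)+\langle p_i,y_i-x^*\rangle\big).$$
Setting all but one of the $y_i$ equal to $x^*$ shows that $p_i\in\partial_{\mathbf Z}f_i(x^*)$ for each $i$. This proves Theorem 5.1. □

## References

[1] E. Baldwin and P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, *Econometrica* 87 (2019) 867–932.

[2] C. Berge, Balanced matrices, *Mathematical Programming* 2 (1972) 19–31.

[3] V. I. Danilov and G. A. Koshevoy, Discrete convexity and unimodularity I, *Advances in Mathematics* 189 (2004) 301–324.

[4] R. J. Duffin, Topology of series-parallel networks, *Journal of Mathematical Analysis and Applications* 10 (1965) 303–318.

[5] N. El Maalouly, R. Steiner and L. Wulf, Exact matching: correct parity and FPT parameterized by independence number, in: *Proceedings of ISAAC 2023*.

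[6] P. Favati and F. Tardella, Convexity in nonlinear integer programming, *Ricerca Operativa* 53 (1990) 3–44.

[7] A. Frank and K. Murota, A discrete convex min-max formula for box-TDI polyhedra, *Mathematics of Operations Research* 47 (2022); arXiv:2007.03507.

[8] S. Fujishige and K. Murota, Notes on L-/M-convex functions and the separation theorems, *Mathematical Programming* 88 (2000) 129–146.

[9] D. Gale and T. Politof, Substitutes and complements in network flow problems, *Discrete Applied Mathematics* 3 (1981) 175–186.

[10] Y. Iwamasa, Towards discrete convex analysis over classical root systems, arXiv:2608.16090 (2026).

[11] R. Jagadeesan and A. Teytelboym, The economics of equilibrium with indivisible goods, arXiv:2412.07946 (2024).

[12] X. Lang and Z. Yang, Utility functions, competitive equilibrium, and indivisibility, arXiv:2612.32975 (2026).

[13] S. Moriguchi, K. Murota, A. Tamura and F. Tardella, Discrete midpoint convexity, *Mathematics of Operations Research* 45 (2020) 99–128.

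[14] K. Murota, Discrete convex analysis, *Mathematical Programming* 83 (1998) 313–371.

[15] K. Murota, *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[16] K. Murota and A. Shioura, Substitutes and complements in network flows viewed as discrete convexity, *Discrete Optimization* 2 (2005) 256–268.

[17] K. Murota and A. Tamura, Integrality of subgradients and biconjugates of integrally convex functions, *Optimization Letters* 14 (2020) 195–208.

[18] K. Murota and A. Tamura, Discrete Fenchel duality for a pair of integrally convex and separable convex functions, *Japan Journal of Industrial and Applied Mathematics* 39 (2022); arXiv:2108.10502.

[19] D. Naddef, The Hirsch conjecture is true for (0,1)-polytopes, *Mathematical Programming* 45 (1989) 109–110.

[20] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[21] D. Sontag, D. K. Choe and Y. Li, Efficiently searching for frustrated cycles in MAP inference, arXiv:1210.4902 (2012).

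[22] N. Sun and Z. Yang, Equilibria and indivisibilities: gross substitutes and complements, *Econometrica* 74 (2006) 1385–1402.
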